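# A Scale-Independent Correlation Threshold for the Convergence of the Multi-Objective Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-objective actor-critic method has to learn one value function per reward. The MO-A2C algorithm of Amidzadeh (2023) does so by combining the sampled temporal-difference directions with min-norm weights, and its analysis assumes that the resulting critic is accurate. We determine when this is true. For a tabular critic with two objectives, per-step updates and Gaussian residuals, the true values are learned almost surely if and only if the residual correlation satisfies $|\rho|\le 1/\sqrt2$ in every state, whatever the reward scales. Above this threshold the error stays bounded away from zero, although the mean update vanishes at the true values. We also find sharp local thresholds for batch updates with linear features and for many objectives. In the equicorrelated case, the true values are stable for every number of objectives exactly when $\rho\le1/3$. Delaying the weights by one episode restores convergence in all these settings.

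## 1 Introduction

Multi-objective Reinforcement Learning (RL) methods often avoid fixed preferences by following the shortest convex combination of the objective gradients (Fliege & Svaiter, 2000; Désidéri, 2012). This min-norm rule is normally reserved for the actor. MO-A2C (Amidzadeh, 2023) also applies it to the critic, with weights computed from the same Temporal-Difference (TD) errors that they multiply. The analysis in that paper concerns the actor, and assumes that the error in the estimated advantages does not depend on the action. It leaves a basic question unasked: does this critic learn the value functions?

Earlier results do not answer it. Ordinary on-policy linear TD converges (Tsitsiklis & Van Roy, 1997), and T. Zhou et al. (2024) and Wang et al. (2024) analyze multi-objective actor-critic methods built on it. However, they train the critics separately. Sener & Koltun (2018) use min-norm weights in multi-head networks, but not for the heads themselves. The closest work concerns the Stochastic Multi-Gradient (SMG) method (Liu & Vicente, 2024), to which the critic reduces when episodes have one step. Its direction is biased, and S. Zhou et al. (2022) and Fernando et al. (2023) give examples in which it fails. Chen (2026) bounds its mean squared Pareto-stationarity measure, up to a vanishing term, by a multiple of the gradient variance divided by the batch size. However, neither the examples nor the bound say for which noise laws the error disappears at a fixed batch size.

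We study a situation that looks harmless. The heads have separate parameters, all value functions can be represented at once, and the noise is Gaussian. The true values are then an exact equilibrium of the mean update. We show that this equilibrium loses its stability when the noises of the objectives are too strongly correlated.

Our contributions are the following.

(1) For two objectives, we prove a global dichotomy at $|\rho|=1/\sqrt2$, including the critical case. The threshold does not depend on the reward scales, the discount factor, the horizon or the initialization.

(2) For batch updates with linear features and equal noise variances, we compute the local threshold from the spectrum of the feature matrix.

(3) For equicorrelated objectives, we show that $1/3$ is the sharp threshold for stability at every number of objectives.

(4) We show that the failure can reverse a strict Pareto ranking of two actions, and that delayed weights prevent it.

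**Notations**: The Euclidean norm is $\|\cdot\|$, the Jacobian of a map $F$ is $DF$, and $\mathbf 1$ is the all-ones vector. The letters $c$ and $c'$ denote positive constants that may change from line to line.

## 2 Background

### 2.1 Multi-Objective Policy Evaluation

Fix a policy in a Markov decision process with horizon $T$, discount factor $0<\gamma\le1$ and square-integrable reward vectors $R_t\in\mathbb R^r$. The state space is finite. Time is part of the state, so the states form layers $\mathcal S_1,\dots,\mathcal S_T$. Every state is visited with positive probability, and episodes are independent.

Let $V(s)\in\mathbb R^r$ be the vector of true values, with $V(s_{T+1})=0$. The *residual* at time $t$ is
$$\xi_t=R_t+\gamma V(s_{t+1})-V(s_t).$$

### 2.2 MO-Critic Agent

We consider linear heads on fixed shared features, $V_{\phi,j}(s)=\phi_j^\top\psi(s)$. The features span $\mathbb R^p$, and $\psi(s_{T+1})=0$. On a batch of transitions, the TD direction of head $j$ is
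$$g_j=\sum_t\big(R_{t,j}+\gamma V_{\phi,j}(s_{t+1})-V_{\phi,j}(s_t)\big)\psi(s_t).$$
These directions act on disjoint parameter blocks. The min-norm problem of the MO-critic is therefore to minimize $\sum_j\alpha_j^2\|g_j\|^2$ over the simplex. Its solution is
$$\alpha_j=\frac{h}{\|g_j\|^2},\qquad h=h(g)=\Big(\sum_k\|g_k\|^{-2}\Big)^{-1}.$$
In episode $n$, the critic uses the rule
$$\phi\leftarrow\phi+\mu_nU(g),\qquad U(g)=(\alpha_1g_1,\dots,\alpha_rg_r),\tag{1}$$
where $U=0$ and $h=0$ if some $g_j=0$.

The map $U$ is odd and positively homogeneous of degree one. It satisfies
$$\|U\|^2=h\le\min_j\|g_j\|^2,\qquad g_j^\top U_j=h.$$
It is also globally Lipschitz (Lemma A.1).

## 3 Mean Dynamics of the MO-Critic

We begin with two scalar heads. Let $\xi\sim\mathcal N(0,\Sigma)$ be nondegenerate, with variances $\sigma_1^2,\sigma_2^2$ and correlation $\rho$. In a one-state problem, the error $x=V-V_\phi$ has mean dynamics $\dot x=-\bar U(x)$, where
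$$\bar U(x)=\mathbb E\,U(x+\xi),\qquad U(z)=\frac{z_1z_2}{\|z\|^2}\,(z_2,z_1).$$
By symmetry, $\bar U(0)=0$. Put $J=D\bar U(0)$.

**Lemma 3.1.** *The divergence of $\bar U$ is positive everywhere, and*
$$\det J=\frac{\sigma_1^2\sigma_2^2\,(1-2\rho^2)}{\big(\operatorname{tr}\Sigma+2\sqrt{\det\Sigma}\big)^2}.$$

*Proof.* Identify $z$ with $z_1+iz_2=|z|e^{i\vartheta}$. Then $U=(z-\bar z^2/z)/4$, so
$$\partial_zU=\tfrac14(1+e^{-4i\vartheta}),\qquad \partial_{\bar z}U=-\tfrac12e^{-2i\vartheta}.$$
Thus $\operatorname{div}U=\cos^2 2\vartheta$, which is positive almost everywhere. This gives the first claim.

The angle of $\xi$ has density proportional to
$$\big(\operatorname{tr}\Sigma-(\sigma_1^2-\sigma_2^2)\cos2\vartheta-2\rho\sigma_1\sigma_2\sin2\vartheta\big)^{-1}.$$
As in Kent & Tyler (1988), this is a Poisson kernel in $2\vartheta$. Its parameter is
$$m=\frac{\sigma_1^2-\sigma_2^2+2i\rho\sigma_1\sigma_2}{\Delta},\qquad \Delta=\operatorname{tr}\Sigma+2\sqrt{\det\Sigma}.$$
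Hence $\mathbb Ee^{2i\vartheta}=m$ and $\mathbb Ee^{4i\vartheta}=m^2$, and
$$16\det J=|1+m^2|^2-4|m|^2=(1-|m|^2)^2-4(\operatorname{Im}m)^2.$$
Substituting $1-|m|^2=4\sigma_1\sigma_2\sqrt{1-\rho^2}/\Delta$ gives the formula. ∎

The next lemma is the main step. It shows that this local criterion also decides whether there are other equilibria anywhere in the plane.

**Lemma 3.2.** *If $\bar U(x)=0$ and $x\ne0$, then $\rho^2>1/2$ and $\rho\,x_1x_2<0$. If also $\sigma_1=\sigma_2$, then $|x_1|=|x_2|$, and $\pm x$ are the only nonzero zeros of $\bar U$.*

*Proof.* See Supplementary Section B. ∎

## 4 Convergence Analysis of the MO-Critic

We use two assumptions.

**Assumption A:** The learning rates are deterministic and positive, with $\sum_n\mu_n=\infty$ and $\sum_n\mu_n^2<\infty$.

**Assumption B:** Given $s_t=s$, the residual $\xi_t$ has a nondegenerate law $\mathcal N(0,\Sigma_s)$.

Assumption A is in force throughout. Assumption B holds, for example, with deterministic transitions and nondegenerate Gaussian rewards.

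### 4.1 Two Objectives

Take $r=2$ and a tabular critic, and apply (1) after every transition. Let $x_n(s)=V(s)-V_{\phi^n}(s)$ be the error at the start of episode $n$. For the states visited in that episode,
$$x_{n+1}(s_t)=x_n(s_t)-\mu_nU\big(x_n(s_t)-\gamma x_n(s_{t+1})+\xi_t\big).\tag{2}$$
Write $\rho_s$ for the correlation of $\Sigma_s$.

**Theorem 4.1.** *Under Assumption B, the following hold for every initialization.*

*(a) If $|\rho_s|\le1/\sqrt2$ for all $s$, then $x_n\to0$ almost surely.*

*(b) Otherwise, let $s$ be a state with $|\rho_s|>1/\sqrt2$ in the latest layer that contains one. There is $c>0$, depending only on $\Sigma_s$, such that almost surely*
$$\liminf_n\|x_n(s)\|\ge c.$$
*Almost surely, $x_n(s)$ is bounded and each of its limit points $x$ satisfies $\rho_sx_1x_2<0$. If the two variances at $s$ are equal, then $x_n(s)$ converges almost surely to one of two points $\pm d\,(1,-\operatorname{sign}\rho_s)$, where $d>0$ depends only on $\Sigma_s$.*

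*Proof.* See Supplementary Section C. ∎

Multiplying the rewards by positive constants changes the weights in (1), but leaves every $\rho_s$ unchanged. This gives the following.

**Corollary 4.1.** *In the setting of Theorem 4.1, whether the critic learns the true values is independent of the reward scales. In particular, no fixed rescaling of the rewards repairs a critic that fails.*

### 4.2 Batches and Features

We now update once per episode. Suppose that the state trajectory is deterministic, with features $\psi_1,\dots,\psi_T$. Suppose also that the true values are represented by a parameter $\phi^*$, and that the residuals are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Put
$$A=\sum_t\psi_t(\psi_t-\gamma\psi_{t+1})^\top,\qquad C=\sum_t\psi_t\psi_t^\top.$$
The error $x=\phi^*-\phi$ satisfies
$$x_{n+1}=x_n-\mu_nU\big((I_r\otimes A)x_n+\Xi_n\big),\qquad \Xi_n\ \text{i.i.d. }\mathcal N(0,\Sigma\otimes C).\tag{3}$$
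The symmetric part of $A$ is positive definite, because whenever $v_{T+1}=0$,
$$\sum_tv_t(v_t-\gamma v_{t+1})\ge\tfrac12v_1^2+\tfrac12\sum_t(|v_t|-|v_{t+1}|)^2.\tag{4}$$

For $r=2$ and $p=1$, the sequence $Ax_n$ follows the one-state case of (2), with learning rates $A\mu_n$ and covariance $C\Sigma$. Thus Theorem 4.1 applies to a single feature at every batch length. The batch changes the size of the limiting error, but not the threshold.

In general, call the true values *stable* if all eigenvalues of the linearized mean dynamics of (3) at $0$ have negative real part. Call them *unstable* if some eigenvalue has positive real part. By Lemma A.2, stable values are reached with high probability from a nearby start with small learning rates, and unstable values are reached with probability zero.

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $C$. For independent standard normals $X_k,Y_k$, define
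$$B(\kappa)=\mathbb E\,\frac{\lambda_1X_1^2Y_1^2}{\sum_k\lambda_k(X_k^2+\kappa Y_k^2)}.$$

**Theorem 4.2.** *Let $r=2$, $\sigma_1=\sigma_2$ and $\kappa=(1-|\rho|)/(1+|\rho|)$. The true values are stable if $B(\kappa)<1/2$ and unstable if $B(\kappa)>1/2$.*

*Consequently, there is $\rho_C\in[1/\sqrt2,1]$ such that they are stable for $|\rho|<\rho_C$ and unstable for $\rho_C<|\rho|<1$. Moreover, $\rho_C=1/\sqrt2$ exactly when $p=1$, and*
$$\rho_C<1\iff \mathbb E\,\frac{\lambda_1X_1^2}{\sum_k\lambda_kX_k^2}>\frac12.$$

*Proof.* See Supplementary Section D. ∎

So instability is possible exactly when one feature direction carries, on average, more than half of the squared norm of the gradient noise. With two features, this happens whenever $\lambda_1\ne\lambda_2$. It does not happen for a tabular critic updated on whole episodes of length $T\ge2$, where $C=I_T$.

### 4.3 Many Objectives

**Theorem 4.3.** *Consider (3) with $p=1$ and $\Sigma=\sigma^2\big((1-\rho)I_r+\rho\mathbf 1\mathbf 1^\top\big)$, where $0\le\rho<1$.*

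*(a) If $\rho\le1/3$, the true values are stable for every $r\ge2$.*

*(b) If $\rho>1/3$, they are unstable for all sufficiently large $r$, with $r-1$ unstable directions.*

*Proof.* See Supplementary Section E. ∎

### 4.4 Delayed Weights

Using independent samples for the weights and the direction is a known remedy for the bias of SMG (Chen et al., 2023; Xiao et al., 2023). For the critic, a delay of one episode is enough. We return to the general setting of Section 2, without Assumption B.

**Proposition 4.1.** *Let $g^n$ be the TD directions of the whole episode $n$. Suppose that, for every parameter value, all $g_j$ are almost surely nonzero. Update*
$$\phi_j^{n+1}=\phi_j^n+\mu_n\alpha_j^ng_j^n,\qquad \alpha^n=\alpha(g^{n-1}),$$
*with any initial weights in the simplex. Then, for any $r$, every head converges almost surely to its linear TD fixed point.*

*Proof.* Let $\mathcal F_n$ be the history before episode $n$. By (4), the expected TD matrix has positive definite symmetric part. So the fixed point exists and is unique. Since $\alpha^n$ is $\mathcal F_n$-measurable, the squared distance $e_n$ of head $j$ from it satisfies
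$$\mathbb E[e_{n+1}\mid\mathcal F_n]\le e_n-c\mu_n\alpha_j^ne_n+c'\mu_n^2(1+e_n).$$
By the Robbins–Siegmund theorem (Fact 1 below), $e_n$ converges and $\sum_n\mu_n\alpha_j^ne_n<\infty$. In particular, $\phi^n$ is bounded.

The conditional mean $\mathbb E[\alpha_j^{n+1}\mid\mathcal F_n]$ is a positive continuous function of $\phi^n$, so it is bounded away from zero along the path. The conditional Borel–Cantelli lemma for bounded nonnegative variables gives $\sum_n\mu_n\alpha_j^n=\infty$. Hence $e_n\to0$. ∎

In the settings of Theorems 4.1–4.3, this fixed point gives the true values.

## 5 Examples

### 5.1 Conflicting Objectives under a Gaussian Policy

Take one state, an action $a\sim\mathcal N(\theta,I)$ and rewards $R_j=w_j^\top a$, with $w_1,w_2$ linearly independent. The policy gradients are $w_1$ and $w_2$, and $\rho$ is the cosine of the angle between them. By Theorem 4.1, the critic learns the true values exactly when this angle lies in $[45^\circ,135^\circ]$. In particular, it fails when the objectives conflict strongly.

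### 5.2 A Reversed Pareto Ranking

Let $T=2$. At the initial state, two actions $a,a'$ have positive probability, give no reward, and lead to states $s,s'$ respectively. The reward at $s$ is centered Gaussian with unit variances and correlation $-1<\rho<-1/\sqrt2$. Let $d$ be the corresponding constant of Theorem 4.1(b). The reward at $s'$ is $\mathcal N(\tfrac d2\mathbf 1,I)$, so $a'$ is strictly better than $a$ in both objectives.

Start the table at zero and apply Theorem 4.1 to each of $s$ and $s'$, whose updates involve no other state. The estimate at $s'$ tends to $\tfrac d2\mathbf 1$. The estimate at $s$ tends to $d\mathbf 1$ or $-d\mathbf 1$, each with probability $1/2$ by symmetry.

The limiting advantage error therefore depends on the action almost surely, contrary to Assumption 1 of Amidzadeh (2023). With probability $1/2$, the critic eventually ranks $a$ strictly above $a'$ in both objectives.

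## 6 Conclusion

We showed that the correlation between the residuals decides whether the MO-critic learns the value functions. For two tabular heads with per-step updates, the threshold $1/\sqrt2$ is global and independent of the scales. Feature geometry can raise the threshold, and many equicorrelated objectives lower it towards $1/3$.

The threshold results concern a fixed policy, fixed features and Gaussian residuals. The stability statements of Theorems 4.2 and 4.3 are local. Their global versions, and the case of a trained shared layer, remain open.

---

# SUPPLEMENTARY MATERIAL

## A Results Needed for the Theorems

We use three known results, with learning rates as in Assumption A.

**Fact 1** (Robbins & Siegmund, 1971). Let $W_n,Z_n\ge0$ be adapted, with $\mathbb E[W_{n+1}\mid\mathcal F_n]\le W_n-Z_n+c\mu_n^2(1+W_n)$. Then, almost surely, $W_n$ has a finite limit and $\sum_nZ_n<\infty$.

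**Fact 2** (Benaïm, 1999, Proposition 4.1 and Theorem 6.15). Let $F:\mathbb R^2\to\mathbb R^2$ be $C^1$ and Lipschitz, with negative divergence everywhere. Suppose that a bounded sequence satisfies
$$x_{n+1}=x_n+\mu_n\big(F(x_n)+\varepsilon_{n+1}+o(1)\big),$$
and that $\sum_n\mu_n\varepsilon_{n+1}$ converges. Then its limit points form a connected set of zeros of $F$.

**Fact 3** (Raimond & Tarrès, 2023, Theorem 2.2.4). Let $x_{n+1}=x_n+\mu_n(F(x_n)+\varepsilon_{n+1})$, with martingale differences $\varepsilon_n$. Suppose that $F(0)=0$, that $DF$ is Lipschitz near $0$, and that $DF(0)$ has an eigenvalue with positive real part. Suppose also that, on $\{x_n\to0\}$, the conditional covariances of $\varepsilon_n$ have a positive definite limit and the conditional fourth moments are bounded. Then $\mathbb P(x_n\to0)=0$.

The cited theorem also requires $\sum_{k>n}\mu_k^2\|\varepsilon_{k+1}\|^2=o\big((\sum_{k>n}\mu_k^2)^{1/2}\big)$ on that event. This follows by Cauchy–Schwarz, since the moment bound gives $\sum_k\mu_k^2\|\varepsilon_{k+1}\|^4<\infty$ there.

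**Lemma A.1.** *The map $U$ is globally Lipschitz. If $\Xi$ is a nondegenerate centered Gaussian vector, then $U(\Xi)$ is centered with positive definite covariance, and*
$$\mathbb E[DU(\Xi)]\operatorname{Cov}(\Xi)=\mathbb E[U(\Xi)\Xi^\top].\tag{5}$$

*Proof.* The map $U$ is continuous. Where all blocks are nonzero,
$$\frac{\partial U_j}{\partial g_k}=\mathbb 1_{j=k}\,\alpha_j\Big(I-\frac{2g_jg_j^\top}{\|g_j\|^2}\Big)+2\alpha_j\alpha_k\frac{g_jg_k^\top}{\|g_k\|^2}.\tag{6}$$
This is bounded because $\|g_j\|/\|g_k\|=\sqrt{\alpha_k/\alpha_j}$. Hence $U$ is Lipschitz, and (5) is Gaussian integration by parts.

The mean is zero because $U$ is odd. If $w^\top U(\Xi)=0$ almost surely, then $w^\top U\equiv0$. Changing the sign of $g_j$ then gives $\alpha_jw_j^\top g_j\equiv0$ for each $j$, so $w=0$. ∎

**Lemma A.2.** *If the true values are unstable for (3), then $\mathbb P(x_n\to0)=0$. If they are stable, this probability tends to one as $\|x_0\|^2+\sum_n\mu_n^2\to0$.*

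*Proof.* The mean field $F$ is smooth, being a Gaussian convolution. The first claim follows from Fact 3 and Lemma A.1.

In the stable case, choose a positive definite quadratic form $W$ with $\nabla W^\top F\le-cW$ on a set $\{W\le w_0\}$. Until the iterates leave this set, $W(x_n)+c'\sum_{k\ge n}\mu_k^2$ is a nonnegative supermartingale. The exit probability is therefore at most $(W(x_0)+c'\sum_k\mu_k^2)/w_0$. If there is no exit, Fact 1 shows that $W(x_n)$ converges and $\sum_n\mu_nW(x_n)<\infty$. So $x_n\to0$. ∎

## B Proof of Lemma 3.2

Suppose that $\bar U(x)=0$ with $x\neq0$. Put $f(z)=z_1z_2/\|z\|^2$. Since $U(z)=f(z)(z_2,z_1)$, identity (5) gives
$$\det J\cdot\det\Sigma=-\det\mathbb E[f(\xi)\xi\xi^\top].\tag{7}$$
We will show that the last determinant is positive.

**Step 1: reduction to one variable.** Choose $L$ with $LL^\top=\Sigma$ and $L^{-1}x=(\tau,0)$, where $\tau>0$. Then $z=x+\xi=Ly$ with $y\sim\mathcal N((\tau,0),I)$. Put $u=y_2/y_1$ and
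$$\omega(du)=\frac2\pi\,\frac{du}{(1+u^2)^2}.$$
This is a symmetric probability measure with variance one. For $H$ of at most linear growth, a change of variables gives
$$\mathbb E[y_1H(u)]=\frac{e^{-\tau^2/2}}\pi\int H(u)\int_0^\infty w^2\sinh(\tau w)\,e^{-w^2(1+u^2)/2}\,dw\,du=\int Hk\,d\omega .$$
Expanding the hyperbolic sine shows that
$$k(u)=e^{-\tau^2/2}\sum_{l\ge0}c_l\,\tau^{2l+1}(1+u^2)^{-l},\tag{8}$$
with absolute constants $c_l>0$. Thus $k$ is positive, bounded, even, and strictly decreasing in $|u|$.

The weights $\alpha_j(z)$ depend only on $u$ and are positive almost everywhere. If $z_j$ were a multiple of $y_1$, the formula above would give $\bar U_j(x)\ne0$. Hence
$$z_1=\ell_1y_1(u-a),\qquad z_2=\ell_2y_1(u-b),\qquad \ell_1\ell_2\ne0,\quad a\ne b.$$
The equilibrium equations read
$$\int\alpha_1\,(u-a)\,k\,d\omega=\int\alpha_2\,(u-b)\,k\,d\omega=0.$$
Adding them gives $a\int\alpha_1k\,d\omega+b\int\alpha_2k\,d\omega=0$, so $ab<0$.

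Put $\pi_j=\ell_j^2/(\ell_1^2+\ell_2^2)$, and define $S,P,\beta,Q$ by
$$q(u)=(u-a)(u-b)=u^2-Su-P,$$
$$N(u)=\pi_1(u-a)^2+\pi_2(u-b)^2=u^2-2\beta u+Q.$$
Then $P>0$ and $Q>\beta^2$. The identity $\pi_1q(a)+\pi_2q(b)=0$ gives
$$\beta S=Q-P.\tag{9}$$
Replacing $y_2$ by $-y_2$ if necessary, we assume $\beta\ge0$.

The function $f(z)$ is a nonzero constant times $q(u)/N(u)$. Since $\bar U(x)=0$ means $\mathbb E[f(z)y]=0$, we have
$$\int\frac qN\,k\,d\omega=\int u\,\frac qN\,k\,d\omega=0.\tag{10}$$

**Step 2: sign changes.** Put $v=u^2$ and $G=N(u)N(-u)>0$. By (9), the even parts of $q/N$, $uq/N$ and $(2\beta-u)q/N$ are $E_0/G$, $E_1/G$ and $E_2/G$, where
$$E_0=(v-Q)(v+P),\qquad E_1=v\big((2\beta-S)v-SQ-2\beta P\big),\qquad E_2=2\beta E_0-E_1.$$
By (10), each $E_i$ has integral zero against the positive measure $k\,d\omega/G$.

We claim that each $E_i$ either vanishes identically or changes sign exactly once on $v>0$, from negative to positive. This is clear for $E_0$.

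If $\beta=0$, then $E_1=-Sv(v+Q)$. This forces $S=0$, and so $E_1=E_2=0$.

Now let $\beta>0$. If $2\beta-S\le0$, then $S>0$ and $E_1<0$ on $v>0$, which is impossible. So $2\beta-S>0$, and the claim holds for $E_1$.

For $E_2$ we first show that $S\ge0$. Let $M_i=\int v^i\,k\,d\omega/G$ for $i=0,1,2$, and put $w=M_2/M_1$. By Cauchy–Schwarz, $M_1\le wM_0$. The equation for $E_0$ gives
$$Q(M_1+PM_0)=M_2+PM_1\le w(M_1+PM_0),$$
so $w\ge Q$. The equation for $E_1$, multiplied by $\beta$ and combined with (9), gives
$$2\beta^2(P-w)=(P-Q)(w+Q).$$
If $S<0$, then $P>Q$ by (9). The left side is then at most $2\beta^2(P-Q)<2Q(P-Q)$, while the right side is at least $2Q(P-Q)$. This contradiction proves $S\ge0$.

The coefficient of $v^2$ in $E_2$ is $S$, so $E_2$ is convex. Since $E_2(0)=-2\beta PQ<0$ and its integral vanishes, the claim holds for $E_2$.

**Step 3: removing the factor $k$.** Suppose that $E_i$ changes sign at $v=u_0^2$. Because $k$ is strictly decreasing in $|u|$,
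$$k(u_0)\int\frac{E_i}G\,d\omega=\int\frac{E_i}G\,\big(k(u_0)-k(u)\big)\,d\omega>0.$$
Writing $I_i=\int u^i(q/N)\,d\omega$, we conclude that
$$I_0>0,\qquad 0\le I_1\le2\beta I_0.\tag{11}$$

**Step 4: the determinant.** Write $N(u)=|u-\zeta|^2$, with $\zeta=\beta+i\eta$ and $\eta>0$. The residue theorem gives
$$\int\frac{d\omega}{u-\zeta}=-\frac{\zeta+2i}{(\zeta+i)^2}.$$
Since $q(u)/(u-\zeta)=u+\zeta-S+q(\zeta)/(u-\zeta)$, it follows that
$$\int\frac{q(u)}{u-\zeta}\,d\omega=-\frac{1-P}{\zeta+i}+\frac{S+i(1+P)}{(\zeta+i)^2}.$$
The imaginary part of the left side is $\eta I_0$. Using (9) and $\beta^2=Q-\eta^2$, we obtain
$$I_0=\frac{1-Q-3P-PQ-4P\eta}{(1+Q+2\eta)^2}.$$
As $I_0>0$, this shows that $Q<1$, $P<1/3$ and $I_0<1-P$.

We also have $I_2-2\beta I_1+QI_0=\int q\,d\omega=1-P$. Together with (11), this gives
$$I_0I_2-I_1^2=I_0\,(1-P-QI_0)+I_1\,(2\beta I_0-I_1)>0.$$

For a centered standard normal vector $y$, a change of variables gives $\mathbb E[y_1^2H(u)]=\int H\,d\omega$. Hence $\mathbb E[f(\xi)\xi\xi^\top]$ is a nonzero multiple of
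$$L\begin{pmatrix}I_0&I_1\\I_1&I_2\end{pmatrix}L^\top,$$
and its determinant is positive. By (7) and Lemma 3.1, $\rho^2>1/2$.

Finally, $x_1x_2=-\tau^2\ell_1\ell_2P$ and $\Sigma_{12}=\ell_1\ell_2(1-P)$. Since $0<P<1$, we get $\rho\,x_1x_2<0$.

**Step 5: equal variances.** The condition $\sigma_1=\sigma_2$ means
$$\pi_1(1+a^2)=\pi_2(1+b^2).$$
If $\beta>0$, Step 2 gives $(\pi_1-\pi_2)(a-b)=2\beta-S>0$ and $a+b\ge0$. Then $\pi_1\ne\pi_2$ and $(\pi_1-\pi_2)(a^2-b^2)\ge0$, which contradicts the displayed equality.

So $\beta=S=0$, $b=-a$ and $|\ell_1|=|\ell_2|$. This gives $|x_1|=|x_2|$. Moreover, $P$ is determined by $|\rho|=(1-P)/(1+P)$, and $q/N=(u^2-P)/(u^2+P)$. By (8) and (10),
$$\sum_{l\ge0}c_l\,m_l\,\tau^{2l}=0,\qquad m_l=\int\frac{u^2-P}{u^2+P}\,(1+u^2)^{-l}\,d\omega .$$
The integrand changes sign at $u^2=P$, so $m_{l+1}<m_l/(1+P)$. Let $l_0$ be the first index with $m_{l_0}\le0$, which exists because the series has a root. All later coefficients are negative. After division by $\tau^{2l_0}$, the series is therefore strictly decreasing in $\tau>0$. So $\tau$ is unique, and $x$ is determined up to sign. ∎

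## C Proof of Theorem 4.1

Let $\bar U_s$ and $J_s$ be the objects of Section 3 for $\Sigma_s$, and let $p_s>0$ be the probability of visiting $s$. We first treat one state.

**Lemma C.1.** *Suppose that the errors in all layers later than that of $s$ tend to zero almost surely. Then, almost surely, $x_n(s)$ is bounded and its limit points form a connected set of zeros of $\bar U_s$.*

*Proof.* Let $\xi\sim\mathcal N(0,\Sigma_s)$. We first find $K$ and $\epsilon_0>0$ such that
$$\mathbb E[x^\top U(x+\xi+\epsilon)]\ge0\quad\text{whenever }\|x\|\ge K,\tag{12}$$
for every random vector $\epsilon$ with $\|\epsilon\|\le\epsilon_0$. The vector $\epsilon$ may depend on $\xi$.

Assume $|x_1|\ge|x_2|$; the other case is symmetric. Put $\xi'=\xi+\epsilon$ and evaluate $U$ and $h$ at $x+\xi'$. Then
$$x^\top U=2h-\xi_1'U_1-\xi_2'U_2.$$
We always have $|\xi_j'U_j|\le(h+\xi_j'^2)/2$. If $|\xi_1'|\le|x_1|/3$, we also have $|\xi_1'U_1|=h|\xi_1'|/|x_1+\xi_1'|\le h/2$. Therefore
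$$x^\top U\ge h-\tfrac12\xi_2'^2-\tfrac12\xi_1'^2\,\mathbb 1\{|\xi_1'|>|x_1|/3\}.$$
The mean of the last term tends to zero as $|x_1|\to\infty$, uniformly over $\|\epsilon\|\le1$.

Fatou's lemma, applied along sequences on which $x_2$ converges in $[-\infty,\infty]$, gives
$$\liminf_{|x_1|\to\infty}\ \inf_{x_2}\ \mathbb E\,h(x+\xi)\ge\sigma_2^2.$$
Since $\sqrt h=\|U\|$ is Lipschitz, adding $\epsilon$ changes $(\mathbb Eh)^{1/2}$ by $O(\epsilon_0)$. Also $\mathbb E\xi_2'^2\le(\sigma_2+\epsilon_0)^2$. This proves (12) for small $\epsilon_0$ and large $K$.

Write $x_n=x_n(s)$, and let $\epsilon_n$ be the largest error norm in the next layer, or zero if $s\in\mathcal S_T$. The function $W(x)=(\max\{\|x\|-K,0\})^2$ has a Lipschitz gradient that is a nonnegative multiple of $x$. By (2) and (12),
$$\mathbb E[W(x_{n+1})\mid\mathcal F_n]\le W(x_n)+c\mu_n^2\big(1+W(x_n)\big)\quad\text{on }\{\epsilon_n\le\epsilon_0\}.$$
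For each $n_0$, apply Fact 1 to the process started at $n_0$ and stopped when $\epsilon_n>\epsilon_0$. Almost surely, one of these processes never stops. Hence $x_n$ is bounded.

Because $U$ is Lipschitz and $\epsilon_n\to0$, recursion (2) has the form of Fact 2 with $F=-p_s\bar U_s$. The martingale series converges, since its conditional variances are $O(\mu_n^2)$ along a bounded path. The divergence of $F$ is negative by Lemma 3.1, so Fact 2 completes the proof. ∎

*Proof of (a).* By Lemma 3.2, each $\bar U_s$ vanishes only at $0$. Apply Lemma C.1 to the layers in the order $T,T-1,\dots,1$. ∎

*Proof of (b).* The same induction shows that the errors in all layers later than that of $s$ tend to zero. Lemma C.1 therefore applies to $s$. Since $\det J_s<0$, the origin is an isolated zero of $\bar U_s$. Hence either $x_n(s)\to0$, or all its limit points are nonzero zeros of $\bar U_s$. In the second case, Lemma 3.2 gives every assertion of (b). It remains to exclude the first case.

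The errors at $s$ and in the later layers form a closed recursion, with a mean field $F$ satisfying $F(0)=0$. We check the hypotheses of Fact 3 for it.

*Regularity.* Each block of $F$ is a finite sum of terms $-\int U(z+\Lambda x)\varrho(z)\,dz$, where $\Lambda$ is linear and $\varrho$ is the sub-probability density of the residual on the event of a given transition. By Assumption B, $\varrho$ is bounded by a Gaussian density.

The Jacobian $DU$ is homogeneous of degree zero and smooth on $\mathbb R^2\setminus\{0\}$. Hence
$$\|DU(z+w)-DU(z)\|\le c\,\|w\|/\|z\|.$$
Since $1/\|z\|$ is locally integrable in the plane, $\sup_w\int\varrho(z)\|z+w\|^{-1}dz<\infty$. So $DF$ is Lipschitz.

*Instability.* The matrix $DF(0)$ is block triangular and has the diagonal block $-p_sJ_s$. This block has a positive eigenvalue because $\det J_s<0$.

*Noise.* At $x=0$, the increments at distinct states are uncorrelated. Indeed, visits to states of one layer are disjoint events, and increments in different layers are martingale differences. Each increment has positive definite covariance by Lemma A.1. The joint covariance is continuous in $x$, and the fourth moments are locally bounded.

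By Fact 3, the closed recursion tends to zero with probability zero. Its coordinates in the later layers do tend to zero, so $\mathbb P(x_n(s)\to0)=0$. ∎

## D Proof of Theorem 4.2

By homogeneity and a sign change of one head, we may assume $\sigma_1=\sigma_2=1$ and $\rho\ge0$. Diagonalize $C$ orthogonally. In the orthogonal coordinates $u=(g_1+g_2)/\sqrt2$ and $v=(g_1-g_2)/\sqrt2$,
$$U(u,v)=\frac12(u,v)-\frac{u^\top v}{\|u\|^2+\|v\|^2}\,(v,u).$$
The noise has independent coordinates $u_i=\sqrt{(1+\rho)\lambda_i}\,X_i$ and $v_i=\sqrt{(1-\rho)\lambda_i}\,Y_i$. By (5) and sign symmetry, $J=\mathbb E\,DU(\Xi)$ is diagonal. Its entries at $u_i$ and $v_i$ are, respectively,
$$\tfrac12-\kappa B_i\quad\text{and}\quad\tfrac12-B_i,\qquad B_i=\mathbb E\frac{\lambda_iX_i^2Y_i^2}{\sum_k\lambda_kW_k},\quad W_k=X_k^2+\kappa Y_k^2.$$
For $i\ne1$, exchanging $(X_1,Y_1)$ with $(X_i,Y_i)$ gives
$$B_i=\mathbb E\,\frac{X_1^2Y_1^2}{W_1+\lambda_i^{-1}\big(\lambda_1W_i+\sum_{k\ne1,i}\lambda_kW_k\big)}\le B_1=B(\kappa).$$
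So $J$ is positive definite if $B(\kappa)<1/2$, and has a negative eigenvalue if $B(\kappa)>1/2$.

The linearized mean dynamics has matrix $-J(I_2\otimes A)$. We use the classical inertia argument (Ostrowski & Schneider, 1962). Write $J=EJ_0E^\top$, where $E$ has orthonormal columns and $J_0$ is diagonal and invertible. The nonzero eigenvalues of $J(I_2\otimes A)$ are those of $J_0A_0$, where $A_0=E^\top(I_2\otimes A)E$.

For $0\le\tau\le1$, the matrix $A_\tau=(1-\tau)A_0+\tau I$ has positive definite symmetric part. So $J_0A_\tau$ has no eigenvalue $i\vartheta$ on the imaginary axis, since an eigenvector $w$ would make $w^*A_\tau w=i\vartheta\,w^*J_0^{-1}w$ purely imaginary. Thus $J_0A_0$ and $J_0$ have equally many eigenvalues in each open half-plane. This proves the criterion.

The function $B$ is continuous and strictly decreasing on $[0,1]$. For $p=1$ and $\rho=1/\sqrt2$, Lemma 3.1 gives $\det J=0$ and $\operatorname{tr}J>0$, so $B(\kappa)=1/2$. For $p\ge2$, the extra terms in the denominator make $B(\kappa)$ strictly smaller than for $p=1$. Finally,
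$$B(0)=\mathbb E\,\frac{\lambda_1X_1^2}{\sum_k\lambda_kX_k^2}.$$
The statements about $\rho_C$ follow. ∎

## E Proof of Theorem 4.3

Here $A$ is a positive scalar, so only the eigenvalues of $J=\mathbb E\,DU(\xi)$ matter. By homogeneity, take $\xi_j=m+\epsilon_j$, with independent $\epsilon_j\sim\mathcal N(0,1)$ and $m\sim\mathcal N(0,\nu)$, where $\nu=\rho/(1-\rho)$. Note that $\rho\le1/3$ exactly when $\nu\le1/2$.

By exchangeability, the eigenvalues of $J$ are
$$\Lambda=J_{11}+(r-1)J_{12}\qquad\text{and}\qquad\lambda=J_{11}-J_{12}=\Lambda-rJ_{12},$$
the latter with multiplicity $r-1$.

**Proof of (a).** If $\nu=0$, then (5) gives $J=(\mathbb Eh)I$. Let $\nu>0$.

Given $m$ and all $|\xi_j|$, the signs of the $\xi_j$ are independent. The conditional mean of $1/\xi_j$ is
$$b_j=\frac{\tanh(m|\xi_j|)}{|\xi_j|}.$$
Since $U_1=h/\xi_1$, integration by parts in $m$ gives
$$\nu\Lambda=\mathbb E[mU_1]=\mathbb E[h\,mb_1]>0.$$
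By (6), $\partial_2U_1=2h\alpha_2/(\xi_1\xi_2)$. Almost surely, $b_j$ has the sign of $m$ and $|b_j|<|m|$. Hence
$$J_{12}=2\,\mathbb E[h\alpha_2b_1b_2]<2\,\mathbb E[h\alpha_2\,mb_1].$$

Both $\alpha_j$ and $mb_j$ are ordered oppositely to $|\xi_j|$. Chebyshev's sum inequality therefore gives $\sum_j\alpha_jmb_j\ge r^{-1}\sum_jmb_j$. By exchangeability,
$$r(r-1)\,\mathbb E[h\alpha_2\,mb_1]=\mathbb E\Big[h\sum_j(1-\alpha_j)mb_j\Big]\le(r-1)\,\mathbb E[h\,mb_1].$$
Thus $rJ_{12}<2\nu\Lambda$, and $\lambda>(1-2\nu)\Lambda\ge0$. ∎

**Proof of (b).** Integration by parts in $\epsilon_1$ and $\epsilon_2$ gives $\lambda=\mathbb E\,\lambda_r(m)$, where
$$\lambda_r(m)=\mathbb E\big[h\,(1-\xi_2/\xi_1)\mid m\big]$$
is even in $m$. Put $a_i(t)=\mathbb E[\xi_1^ie^{-t/\xi_1^2}\mid m]$ for $i=-1,0,1$. Since $h=\int_0^\infty\exp(-t\sum_j\xi_j^{-2})\,dt$,
$$\lambda_r(m)=\int_0^\infty a_0^{\,r-2}\,(a_0^2-a_1a_{-1})\,dt.\tag{13}$$
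Fubini's theorem applies because $h\le|\xi_1\xi_2|$.

*Large $|m|$.* Let $m\ge2$ and $t>0$. On $y>0$, let $W(y)$ be proportional to $\exp(-y^2/2+my-t/y^2)$, normalized to have maximum one. Its mode $y_0$ satisfies $y_0-m=2t/y_0^3>0$.

We have $(\log W)''=-1-6t/y^4$. This is at most $-1$ everywhere, and at least $-4$ for $y\ge y_0$. Hence
$$W(y)\le e^{-(y-y_0)^2/2},\qquad W\ge e^{-18}\ \text{ on }[y_0,y_0+3].$$

Up to a common positive factor, $a_i=\int_0^\infty y^iW(y)\big(1+(-1)^ie^{-2my}\big)dy$. Put
$$Z=\int W,\qquad Z'=\int We^{-2my},\qquad \widetilde W=W\,(1-e^{-2my}).$$
Symmetrizing the double integral for $a_1a_{-1}$ gives
$$\frac{a_1a_{-1}-a_0^2}{a_0^2}=\frac1{(Z+Z')^2}\left(\frac12\iint\frac{(y-y')^2}{yy'}\,\widetilde W(y)\widetilde W(y')\,dy\,dy'-4ZZ'\right).$$
Here $Z'\le Z\le\sqrt{2\pi}$ and $Z'\le\sqrt{2\pi}\,e^{1/2-y_0}$. The rectangle $[y_0,y_0+1]\times[y_0+2,y_0+3]$ contributes at least $c/y_0^2$ to the double integral. Since $y_0>m$, there are absolute constants $m_0\ge2$ and $c>0$ with
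$$a_1a_{-1}-a_0^2\ge c\,a_0^2/y_0^2\qquad(m\ge m_0,\ t>0).$$
For $t\le1$ we have $y_0\le2m$. So (13) yields
$$-\lambda_r(m)\ge\frac c{m^2}\int_0^1a_0(t)^r\,dt\qquad(|m|\ge m_0).$$

For fixed $m$, substitute $\xi_1=\sqrt t\,y$ and use dominated convergence. This gives
$$1-a_0(t)\sim c'e^{-m^2/2}\sqrt t\quad(t\to0),\qquad c'=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\big(1-e^{-1/y^2}\big)dy.$$
Setting $t=w/r^2$ and applying Fatou's lemma, we obtain
$$\liminf_{r\to\infty}\big(-r^2\lambda_r(m)\big)\ge\frac c{m^2}\int_0^\infty\exp\big(-c'e^{-m^2/2}\sqrt w\big)\,dw=\frac{2c}{c'^2}\,\frac{e^{m^2}}{m^2}.$$
For $\nu>1/2$, the right side has infinite integral against $\mathcal N(0,\nu)$ on $\{|m|\ge m_0\}$. Since $-\lambda_r\ge0$ there, a second application of Fatou's lemma gives
$$r^2\,\mathbb E\big[\lambda_r(m)\,\mathbb 1\{|m|\ge m_0\}\big]\to-\infty.$$

*Bounded $|m|$.* Both $a_1$ and $a_{-1}$ have the sign of $m$. So (13) gives
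$$\lambda_r(m)\le\mathbb E[h\mid m]\le\mathbb E\big[\min_j\xi_j^2\mid m\big].$$
For $|m|\le m_0$ and $0\le y\le1$, we have $\mathbb P(|\xi_1|\le y\mid m)\ge cy$. Therefore
$$\lambda_r(m)\le\int_0^12y\,e^{-cry}\,dy+e^{-c(r-1)}(1+m_0^2)=O(r^{-2}),$$
uniformly on this range.

Combining the two ranges gives $r^2\lambda\to-\infty$. In particular, $\lambda<0$ for all sufficiently large $r$. ∎
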